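# A Short Proof of a Corrected Wasserstein Contraction Bound on Closed Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski stated an exponential Wasserstein contraction for reflected stochastic differential equations on a closed convex set. They assume constant invertible noise, a radial Lyapunov function, and a one-sided growth bound on the drift. We show that the inequality is false in their metric, even for an Ornstein–Uhlenbeck process. We then give a short proof of contraction in an equivalent metric, under the same assumptions. The proof applies one concave function to the distance plus a multiple of the Lyapunov function. In the original metric, exponential decay follows with a constant prefactor. Our rate is at least the stated rate in several cases, including the adaptive control application. In other cases it may be smaller.

## I. Introduction

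Couplings are a standard source of convergence rates for diffusions. Reflection coupling [2] reduces the problem to a scalar distance process, which can be controlled with a concave function [3], [4]. Hairer and Mattingly [5] proved Harris' theorem by building a Lyapunov function into the metric. Eberle, Guillin and Zimmer [6] combined these ideas for unconstrained diffusions with a one-sided Lipschitz drift; see also [7], and [8] for an analytic counterpart. For reflected equations in smooth domains, Wang [9] proves exponential ergodicity for much rougher drifts, without explicit constants.

Adaptive controllers have constrained parameters, and their drifts need not be one-sided Lipschitz. Theorem 1 of Lekang and Lamperski [1] was designed to extend [6] to this setting. To absorb the extra growth, it adds a truncated Lyapunov function to the metric.

That theorem cannot be proved as printed. The truncation has a convex corner, near which the Wasserstein distance initially increases (Proposition 1).

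Our main contribution is a repair that also shortens the proof. We place a multiple of the Lyapunov function *inside* the concave function, where it cancels the extra growth without truncation. Under the assumptions of [1], this gives contraction with prefactor one in an equivalent metric (Theorem 1). It also gives exponential convergence in all the distances considered there (Corollary 1).

The rate of [1] is recovered in the cases listed in Corollary 2. These include the quadratic Lyapunov function and constant growth coefficient of its application. We do not recover that rate for every choice of data, and we leave open whether it always holds up to a prefactor.

Section II fixes notation, and Section III gives the counterexample and the results. Section IV treats adaptive regulation, and Section V concludes. The theorem and its corollaries are proved in the appendices.

## II. Notation

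The space $\mathbb R^n$ carries an inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$. Adjoints (written $\star$), gradients, singular values and standard Brownian motions all refer to this inner product. The normal cone of a convex set $\mathcal X$ at $x$ is
$$N_{\mathcal X}(x)=\{v:\langle y-x,v\rangle\le0\text{ for all }y\in\mathcal X\}.$$
We write $\wedge$ and $\vee$ for minimum and maximum, $r^+=r\vee0$, and $\mathbb I$ for an indicator. The symbol $m_t$ denotes a continuous local martingale, which may change from line to line.

## III. Contraction for Reflected Stochastic Differential Equations

### A. Problem Setup

Let $\mathcal X\subset\mathbb R^n$ be closed and convex with nonempty interior. Let $\mathcal H:\mathcal X\to\mathbb R^n$ be locally Lipschitz, and let $G$ be an $n\times n$ matrix with smallest singular value $\sigma>0$. We study
$$
dx_t=\mathcal H(x_t)\,dt+G\,dw_t-v_t\,d\mu(t),\qquad x_t\in\mathcal X. \tag{1}
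$$
Here $w_t$ is a standard Brownian motion, $v_t\in N_{\mathcal X}(x_t)$, and $\mu$ is a nonnegative random measure.

We use two standard facts.

- A reflected equation on a convex domain with Lipschitz drift and diffusion coefficients has a pathwise unique strong solution [10].
- Itô's formula for continuous semimartingales holds for any function $F$ with an absolutely continuous derivative, using any Borel version of $F''$ [11, Thm. 29.5].

### B. Assumptions

The assumptions are those of [1].

**Lyapunov condition.** There is a $C^2$ function $V:\mathcal X\to[0,\infty)$ of the form $V(x)=\phi(\|x\|)$, where $\phi$ is strictly increasing and grows at least linearly. The generator $\mathcal A$ of (1) satisfies $\mathcal AV\le C-\lambda V$ for some $C,\lambda>0$. As in [1], we use this inequality in its Itô form: along every solution,
$$
dV(x_t)\le(C-\lambda V(x_t))\,dt+\langle\nabla V(x_t),G\,dw_t\rangle. \tag{2}
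$$
In particular, solutions do not explode, and
$$
\mathbb EV(x_t)\le e^{-\lambda t}\,\mathbb EV(x_0)+C/\lambda. \tag{3}
$$

**Growth conditions.** For distinct $x,y\in\mathcal X$, write $r=\|x-y\|$ and $u=(x-y)/r$. There are $\alpha\ge0$ and a function $\kappa\ge0$, with $r\kappa(r)$ locally integrable on $[0,\infty)$, such that
$$
\langle u,\mathcal H(x)-\mathcal H(y)\rangle\le r\kappa(r)+\alpha(\|x\|+\|y\|). \tag{4}
$$
Let $R_1$ be the supremum of $r$ over pairs with $V(x)+V(y)\le4C/\lambda$. There is a positive number $M\ge R_1$ such that
$$
V(x)\ge\max\Big\{\frac2\lambda(\alpha\|x\|+C),\ \frac{4C}\lambda(2\|x\|+1)\Big\}\qquad\text{when }\|x\|\ge M. \tag{5}
$$
Let $R_2$ be the supremum of $r$ over pairs with $\|x\|,\|y\|\le M$.

### C. Background on Wasserstein Distances

For a metric $\rho$, the distance $W_\rho(P,Q)$ is the infimum of $\int\rho\,d\Gamma$ over couplings $\Gamma$ of $P$ and $Q$. We write $W^q$ for the usual $q$-Wasserstein distance of the norm. Below, $P_t$ and $Q_t$ are the laws of two solutions of (1) whose initial laws integrate $V$.

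The construction in [1] is
$$
h(r)=\frac1{\sigma^2}\Big(\frac12\int_0^r s\kappa(s)\,ds+\alpha Mr\Big),\qquad \Phi(r)=\int_0^re^{-h},
$$
$$
\xi^{-1}=\int_0^{R_1}e^{h},\qquad \beta^{-1}=\int_0^{R_2}\Phi e^{h},\qquad \gamma=\frac{\xi\sigma^2}{4C},
$$
$$
f(r)=\int_0^{r\wedge R_2}e^{-h(s)}\Big(1-\frac\xi4\int_0^{s\wedge R_1}e^h-\frac\beta4\int_0^s\Phi e^h\Big)ds,
$$
$$
\rho(x,y)=\big[f(\|x-y\|)+\gamma V(x)+\gamma V(y)+V(x)\vee\phi(M)+V(y)\vee\phi(M)\big]\mathbb I(x\ne y). \tag{6}
$$
The function $f$ is concave, nondecreasing, at most $R_2$, and constant beyond $R_2$. Theorem 1 of [1] says that $\rho$ is a metric, which is true, and that
$$
W_\rho(P_t,Q_t)\le e^{-at}W_\rho(P_0,Q_0),\qquad a=\tfrac12\min\{\lambda,\xi\sigma^2,\beta\sigma^2\}. \tag{7}
$$

**Proposition 1.** *Let $\mathcal X=\mathbb R$, $\mathcal H(x)=-x$, $G=1$, $V(x)=x^2+1$, $C=3$ and $\lambda=2$. Choose any $\kappa,\alpha,M$ allowed above, and let $P_0,Q_0$ be the point masses at $M$ and $-2M$. Then, as $t\downarrow0$,*
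$$
W_\rho(P_t,Q_t)\ge W_\rho(P_0,Q_0)+M\sqrt{2t/\pi}-O(t).
$$
*Hence (7) fails, and no other value of $a$ makes it true.*

*Proof.* Here $\mathcal AV=3-2V$, the left side of (4) is negative, and every large $M$ satisfies (5). So the assumptions hold, with $R_2=2M$.

Near $z_0=(M,-2M)$ we have $|x-y|>R_2$ and $|y|>M$, so
$$
\rho(x,y)=\text{const}+\gamma x^2+(1+\gamma)y^2+(x^2-M^2)^+.
$$
It follows that there are a linear form $\ell$ and a constant $L$ such that, for all $z=(x,y)\in\mathbb R^2$,
$$
\rho(z)\ge\rho(z_0)+\ell(z-z_0)+2M(x-M)^+-L|z-z_0|^2.
$$
Near $z_0$ this holds by convexity. Elsewhere it holds for large $L$, because $\rho\ge0$.

The right side is a function of $x$ plus a function of $y$, so it has the same integral under every coupling of $P_t$ and $Q_t$. Both laws are Gaussian with variance $t+O(t^2)$, and their means have moved by $O(t)$. The linear and quadratic terms therefore contribute $O(t)$, while $\mathbb E(x_t-M)^+=\sqrt{t/(2\pi)}+O(t)$. ∎

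The term of order $\sqrt t$ comes from the local time of $V(x_t)$ at $\phi(M)$. The argument in [1] discards this local time because the process spends zero time at that level. However, local time grows precisely on that null set.

### D. Main Contraction Result

For $\delta\ge0$, define
$$
U(x,y)=V(x)+V(y),\qquad s(x,y)=\|x-y\|+\delta U(x,y).
$$
Let $R>0$, and let $k:(0,R]\to[0,\infty)$ be Borel and integrable. We call $(\delta,R,k)$ *admissible* if, for all distinct $x,y\in\mathcal X$,
$$
s\le R\ \Longrightarrow\ \langle u,\mathcal H(x)-\mathcal H(y)\rangle+\delta(2C-\lambda U)\le k(s), \tag{8}
$$
$$
s>R\ \Longrightarrow\ U\ge8C/\lambda. \tag{9}
$$

Admissible triples always exist. Fix any $\delta>0$. The sublevel sets of $U$ and $s$ are compact, so a large $R$ gives (9), and then a large constant $k$ gives (8).

The growth conditions supply explicit values. Enlarge $M$, if necessary, so that $M\ge1/2$. If $r\kappa(r)$ is bounded on bounded intervals, we can take
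$$
\delta=\frac\alpha{8C},\qquad R=R_2+\frac\alpha\lambda,\qquad k(s)=\sup_{0<r\le s}r\kappa(r)+2\alpha M+\frac\alpha4. \tag{10}
$$
Indeed, (5) gives $\alpha\|x\|-\delta\lambda V(x)\le\alpha M$ on all of $\mathcal X$, so (4) implies (8). Also by (5), $U<8C/\lambda$ forces $\|x\|,\|y\|<M$, which gives (9). Remark 1 gives explicit constants when $r\kappa(r)$ is unbounded.

Set $\nu=4\sigma^2$ if $\delta V$ is convex, which includes the case $\delta=0$. Otherwise set $\nu=\sigma^2$. Define
$$
\hat h(s)=\frac2\nu\int_0^sk,\qquad F(s)=\frac2\nu\int_0^{s\wedge R}\!\int_r^Re^{\hat h(r')-\hat h(r)}\,dr'\,dr,\qquad T=F(R).
$$
The derivative $F'$ is nonnegative, absolutely continuous, and zero on $[R,\infty)$. Differentiating once more gives a version of $F''$ that vanishes beyond $R$ and satisfies
$$
\frac\nu2F''+kF'=-1\qquad\text{on }(0,R]. \tag{11}
$$
In particular, $F$ is concave. The corrected metric is
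$$
\hat\rho(x,y)=\Big[T+F(s(x,y))+\frac{U(x,y)}{4C}\Big]\mathbb I(x\ne y). \tag{12}
$$

**Theorem 1.** *In the setting of Section III-A, assume the Lyapunov condition, and let $(\delta,R,k)$ be admissible. Then $\hat\rho$ is a metric on $\mathcal X$, and for all $t\ge0$,*
$$
W_{\hat\rho}(P_t,Q_t)\le e^{-ct}\,W_{\hat\rho}(P_0,Q_0),\qquad c=\min\Big\{\frac\lambda2,\frac1{4T}\Big\}.
$$

**Corollary 1.** *Under the hypotheses of Theorem 1, equation (1) has a unique stationary law $P_\infty$ that integrates $V$, and*
$$
\sup_A|P_t(A)-P_\infty(A)|\le T^{-1}e^{-ct}\,W_{\hat\rho}(P_0,P_\infty).
$$
*If $q\ge1$ and $V(x)\ge\|x\|^q$ on $\mathcal X$, then*
$$
W^q(P_t,P_\infty)\le\big(2^{q+1}C\,W_{\hat\rho}(P_0,P_\infty)\big)^{1/q}e^{-ct/q}.
$$
*If the growth conditions also hold, then $\rho$ and $\hat\rho$ agree up to constant factors, and*
$$
W_\rho(P_t,Q_t)\le Ke^{-ct}\,W_\rho(P_0,Q_0),
$$
*where*
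$$
K=2\max\Big\{\frac T{\phi(M)},\frac1{2C}\Big\}\max\Big\{\frac{R_2+2\phi(M)}T,\,4C(1+\gamma)\Big\}.
$$

**Corollary 2.** *Under the assumptions of Section III-B, there is an admissible triple with $c\ge a$ in each of the following cases:*

1. *$V(x)=\|x\|^2+1$ and $r\kappa(r)$ is nondecreasing;*
2. *$\alpha=0$ and $M\ge1/2$;*
3. *$\|x\|\le M$ on $\mathcal X$;*
4. *$M$ is sufficiently large, with the other data fixed.*

*In these cases (7) holds with $\hat\rho$ in place of $\rho$. It also holds for $\rho$ after inserting the prefactor $K$.*

### E. Discussion

The argument in [1], like that for [6, Thm. 2.1], uses two radii and a concave function with a corner. It needs local time estimates and a growth condition on $V$. The argument in [1] adds further cases according to the sizes of $\|x\|$ and $\|y\|$.

Our proof uses one radius and the single equation (11). Since $F'(R)=0$, no local time term appears, and the final estimate has just two cases. The growth conditions (4) and (5) are not used in the proof of Theorem 1. They only serve to evaluate the constants.

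The one additional step is to check that adding $\delta U$ to the distance does not cancel its noise. This follows from convexity of $V$ when that holds, and from radial monotonicity otherwise.

## IV. Application to Adaptive Regulation

Section IV of [1] writes an adaptive regulator in the form (1). The state $z$ consists of the plant state and the parameter error, with the latter confined to a compact convex set. For a suitable inner product, it is shown there that (2) holds with $V(z)=\|z\|^2+1$, and that (4) holds with constant $\kappa$. Those calculations do not depend on (7).

Case 1 of Corollary 2 therefore applies. The closed loop converges to its stationary law at rate $a$ in total variation and at rate $a/2$ in $W^2$. These are the rates asserted in [1, Thm. 2], now with the prefactors of Corollary 1.

We can also remove $M$ from the rate. Put $\theta=C/\lambda$ and $\delta=\alpha/(2\lambda\sqrt\theta)$. Completing the square gives $\alpha\|z\|+\delta(C-\lambda V(z))\le\alpha\sqrt\theta$. Since $r\le\sqrt{2U}$, the choices
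$$
R=4\sqrt\theta\,(1+\alpha/\lambda),\qquad k(s)=\kappa s+2\alpha\sqrt\theta
$$
are admissible. The bounds $T\le R^2e^{\hat h(R)}/(4\sigma^2)$ and $\sqrt\theta\le R/4$ yield
$$
c\ge\min\Big\{\frac\lambda2,\ \frac{\sigma^2}{R^2}\exp\Big(-\frac{(\kappa+\alpha)R^2}{4\sigma^2}\Big)\Big\}.
$$

## V. Conclusion

The contraction stated in [1] fails in its original metric. Under the same assumptions, contraction holds in an equivalent metric, by a short supermartingale argument. The original rate is retained for the adaptive regulator. It remains open whether that rate is valid up to a prefactor outside the cases of Corollary 2.

## Appendix I. Proof of Theorem 1

As in [1] and [6], we couple two solutions and find a supermartingale. The function $F$ is a mean hitting time for a scalar diffusion, a device that goes back to [3]. The weight $U$ comes from [5], and the splitting of the noise comes from [12].

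### The Metric Property

Both $s$ and $U$ satisfy the triangle inequality. The function $F$ is concave and nondecreasing with $F(0)=0$, so it is subadditive. Thus the bracket in (12) is symmetric, positive, and satisfies the triangle inequality. Setting it to zero on the diagonal gives a metric. The same reasoning applies to (6).

### The Coupling

Draw $(x_0,y_0)$ from any coupling of $P_0$ and $Q_0$. Independently, take standard Brownian motions $w,w'$ in $\mathbb R^n$ and $b$ in $\mathbb R$, all mutually independent. While $x_t\ne y_t$, write $r_t,u_t,U_t,s_t$ for the corresponding functions of $(x_t,y_t)$, and set
$$
dn_t=\sigma(I-u_tu_t^\star)\,dw_t+(GG^\star-\sigma^2I)^{1/2}dw'_t,
$$
$$
db^x_t=u_t^\star dw_t,\qquad
db^y_t=\begin{cases}-db^x_t&\text{if $\delta V$ is convex},\\ db_t&\text{otherwise.}\end{cases}
$$
Let $x_t$ and $y_t$ solve (1) with the noise term replaced by
$$
dn_t+\sigma u_t\,db^x_t\qquad\text{and}\qquad dn_t+\sigma u_t\,db^y_t,
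$$
respectively. This is a reflected equation on the convex set $\mathcal X\times\mathcal X$, with coefficients that are locally Lipschitz off the diagonal. It can therefore be solved up to $\tau=\lim_j\tau_j$, where
$$
\tau_j=\inf\{t:r_t\le1/j\text{ or }U_t\ge j\}.
$$
From time $\tau$ on, drive both equations by $\sigma\,dw_t+(GG^\star-\sigma^2I)^{1/2}dw'_t$.

The scalar martingales $b^x$ and $b^y$ have zero covariation with $n$. Hence each driving noise has covariation $GG^\star dt$. By Lévy's characterization, $x_t$ and $y_t$ are solutions of (1), with laws $P_t$ and $Q_t$. Neither explodes, so $x_\tau=y_\tau$ when $\tau<\infty$. Pathwise uniqueness keeps them equal afterwards.

### The Supermartingale Property

Let $t<\tau$. The noise in $x_t-y_t$ is parallel to $u_t$, and the Hessian $(I-u_tu_t^\star)/r_t$ of the norm annihilates $u_t$. So $dr_t=\langle u_t,dx_t-dy_t\rangle$, with no second-order term.

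The boundary terms in $dr_t$ are nonpositive, because $\langle u,v\rangle\ge0$ for $v\in N_{\mathcal X}(x)$ and $\langle u,v\rangle\le0$ for $v\in N_{\mathcal X}(y)$. Adding $\delta$ times (2) for each process gives
$$
ds_t\le\big[\langle u_t,\mathcal H(x_t)-\mathcal H(y_t)\rangle+\delta(2C-\lambda U_t)\big]dt+dm_t. \tag{13}
$$
The martingale part here is
$$
dm_t=\sigma p_t\,db^x_t-\sigma q_t\,db^y_t+\delta\langle\nabla V(x_t)+\nabla V(y_t),dn_t\rangle,
$$
where $p=1+\delta\langle u,\nabla V(x)\rangle$ and $q=1-\delta\langle u,\nabla V(y)\rangle$.

We claim that the quadratic variation satisfies
$$
d[s]_t\ge\nu\,dt. \tag{14}
$$
The $dn_t$ term is orthogonal to the other two, so it can be ignored.

- If $\delta V$ is convex, its gradient is monotone, so $p+q\ge2$. The first two terms contribute $\sigma^2(p+q)^2\ge4\sigma^2$.
- Otherwise they contribute $\sigma^2(p^2+q^2)$. Since $\langle u,x\rangle>\langle u,y\rangle$, either $\langle u,x\rangle\ge0$ or $\langle u,y\rangle\le0$. At nonzero interior points, $\nabla V(x)$ is a nonnegative multiple of $x$. Hence $p\vee q\ge1$ for pairs of such points, and by continuity for all distinct $x,y\in\mathcal X$.

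This proves (14).

Now apply Itô's formula to $F(s_t)$. We have $F'\ge0\ge F''$, and both vanish beyond $R$. So (13), (14), (8) and (11) give
$$
dF(s_t)\le\Big(kF'+\frac\nu2F''\Big)(s_t)\,\mathbb I(s_t\le R)\,dt+dm_t=-\mathbb I(s_t\le R)\,dt+dm_t.
$$
Let $Z_t=T+F(s_t)+U_t/(4C)$. By (2), its drift is at most
$$
-\mathbb I(s_t\le R)+\frac12-\frac{\lambda U_t}{4C}\ \le\ -\frac12-\frac{\lambda U_t}{8C}\ \le\ -cZ_t.
$$
The first inequality is immediate when $s_t\le R$, and follows from (9) when $s_t>R$. The second uses $T+F\le2T$ and the definition of $c$. Thus $d(e^{ct}Z_t)\le dm_t$ before $\tau$.

### Localization

Before $\tau_j$, the martingale integrands are bounded on bounded time intervals. Optional stopping on the event $\{\tau_j>0\}$, together with $Z\ge0$, gives
$$
e^{ct}\,\mathbb E[Z_t\,\mathbb I(t<\tau_j)]\le\mathbb E\hat\rho(x_0,y_0).
$$
As $j\to\infty$, the variable $Z_t\,\mathbb I(t<\tau_j)$ increases to $\hat\rho(x_t,y_t)$. Hence $W_{\hat\rho}(P_t,Q_t)\le e^{-ct}\,\mathbb E\hat\rho(x_0,y_0)$. Taking the infimum over initial couplings completes the proof. ∎

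**Remark 1.** Theorem 1 already covers unbounded $r\kappa(r)$. A small variation also makes the constants explicit in that case. With $M\ge1/2$, take $\delta=\alpha/(4C)$ and $R=2R_2+2\alpha/\lambda$. Choose $J\ge0$ so that $g(r)=(r\kappa(r)-J)^+$ has integral at most $\sigma^2\log2$ over $(0,R]$. Redefine $s=\psi(r)+\delta U$, where
$$
\psi(0)=0,\qquad\psi'(r)=\exp\Big(\sigma^{-2}\int_{r\wedge R}^Rg\Big)\in[1,2].
$$
Then $\psi$ is concave and (9) holds. If $s\le R$, then $r\le R$. Since $d[r]_t\ge2\sigma^2dt$ and $\psi''=-g\psi'/\sigma^2$ there, the drift of $\psi(r_t)$ is at most $2J+2\alpha(\|x_t\|+\|y_t\|)$. As in (10), the drift of $s_t$ is then at most the constant $k=2J+4\alpha M+\alpha/2$. In $p$ and $q$, the term $1$ becomes $\psi'\ge1$, so (14) still holds. The rest of the proof is unchanged.

## Appendix II. Proofs of the Corollaries

### Proof of Corollary 1

Put $\omega=T/2+V/(4C)$ and $\rho_\omega(x,y)=(\omega(x)+\omega(y))\mathbb I(x\ne y)$. Then $\rho_\omega\le\hat\rho\le2\rho_\omega$. Any coupling of $P$ and $Q$ puts at most the measure $P\wedge Q$ on the diagonal, and the maximal coupling attains this. So $W_{\rho_\omega}(P,Q)=\int\omega\,d|P-Q|$, as in [5]. Theorem 1 now gives
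$$
\int\omega\,d|P_t-Q_t|\le2e^{-ct}\int\omega\,d|P_0-Q_0|. \tag{15}
$$

The laws that integrate $V$ form a complete space in this distance, and (3) shows that the dynamics preserve it. For large $t$, the time-$t$ map is a strict contraction and has a unique fixed point. The maps at different times commute, so this point is stationary.

The total variation and $W^q$ bounds follow from Theorem 1 and the pointwise inequalities
$$
\mathbb I(x\ne y)\le\hat\rho/T,\qquad \|x-y\|^q\le2^{q-1}U\,\mathbb I(x\ne y)\le2^{q+1}C\hat\rho.
$$
Finally, off the diagonal,
$$
\phi(M)+U/2\le\rho\le R_2+2\phi(M)+(1+\gamma)U,\qquad\rho_\omega=T+U/(4C).
$$
Comparing coefficients and using (15) gives the equivalence of the metrics and the stated $K$. ∎

### Proof of Corollary 2

In cases 1–3, take $R=R_2$ and $k(s)=s\kappa(s)+2\alpha M$. It suffices to find $\delta$ such that the triple is admissible and $\delta V$ is convex. Then $\hat h=h$, and Fubini's theorem gives $T=1/(2\beta\sigma^2)$. Therefore
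$$
c=\tfrac12\min\{\lambda,\beta\sigma^2\}\ge a.
$$

*Cases 2 and 3.* Take $\delta=0$. Condition (8) follows from (4). Condition (9) follows from (5) in case 2, and is vacuous in case 3.

*Case 1.* We may assume that case 3 does not apply. Put $\theta=C/\lambda$, and let $x_*$ minimize $V$ on $\mathcal X$. By (3), $V(x_*)\le\theta$. Thus $\theta\ge1$ and $\|x_*\|\le\sqrt\theta$, while (5) gives $\|x_*\|<M$.

By convexity, $\mathcal X$ contains a point of norm $M$. At that point, (5) gives $M\ge8\theta$ and $M\ge2\alpha/\lambda$. Consequently $R_2\ge M-\sqrt\theta\ge7\theta$.

Take $\delta=\alpha/(2\lambda M)\le1/4$. For every $x\in\mathcal X$,
$$
\alpha\|x\|+\delta(C-\lambda V(x))\le\alpha\Big(\|x\|-\frac{\|x\|^2}{2M}+\frac\theta{2M}\Big)\le\alpha\Big(\frac M2+\frac1{16}\Big)\le\alpha M.
$$
Together with (4) and $r\kappa(r)\le s\kappa(s)$, this proves (8). If $U<8\theta$, then
$$
s\le\sqrt{2U}+U/4\le6\theta\le R_2,
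$$
which proves (9).

*Case 4.* By case 2, we may assume $\alpha>0$. Fix an admissible triple, and hence a rate $c>0$. The radius $R_1$ does not depend on $M$, and it is positive because $\min V\le C/\lambda$. Since $h(r)\ge\alpha Mr/\sigma^2$, we have $a\le\xi\sigma^2/2\to0$ as $M\to\infty$. ∎
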